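# The Minimum Cost of Totally Asynchronous Tracking under Block Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much computation and communication a team of agents needs to track a time-varying minimizer by totally asynchronous gradient descent. The Hessians obey block bounds given by one diagonally dominant matrix $M$, drift and error are measured in the block-maximum norm, and each computation and broadcast has a price. Over all schedules, the least cost per objective of holding worst-case error $\rho$ against drift $\sigma$ is
$$W\ln(1+\sigma/\rho)+S\min\{1,\sigma/\rho\},$$
up to a factor $O(1/\eta)$. Here $W$ is an explicit quadratic form in $M^{-1}$ and $S$ is the value of a convex program. The explicit parameter $\eta$ is at least $1/2$ when, for example, broadcasts are free and steps are damped by one half. Up to the same factor in cost and a factor six in error, every schedule can be replaced by repetitions of one fixed schedule. The lower bound on computation extends to all deterministic first-order methods in high dimension if Hessians may change between queries. When messages are counted link by link and $\sigma\le\rho$, we determine the number of operations up to logarithmic factors.

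## I. Introduction

Power networks, robot teams and signal processing systems are often operated by following the minimizer of a changing objective. When the decision variables are divided among agents, each step uses processor time and radio energy, and the agents rarely share a clock. Totally asynchronous algorithms [2], [3] suit this setting because they need no bound on delays.

Behrendt and Hale [1] showed that totally asynchronous block gradient descent tracks such minimizers under block diagonal dominance. They measured progress in *communication cycles*, in which every agent computes and is heard at least once. They then asked how a limited budget of operations should be sequenced. Their answer distributes cycles over time so as to minimize an upper bound on the error. It leaves open which agents should work, how often and in what order, and how few operations any schedule could use.

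This paper addresses those questions for each individual network. We assume that one symmetric, diagonally dominant matrix $M$ bounds the Hessian blocks at all times, and we measure drift in the block-maximum norm. As in [1], the operations scheduled for an objective finish before it changes.

The answer involves two numbers. The first, $W$, is the cost of each further unit of logarithmic accuracy. If only computations are counted and the stepsize is $\gamma$, then $W=\gamma^{-1}\mathbf 1^TM^{-1}\mathbf 1$. The second, $S$, is a setup cost for making all agents accurate at once. Asymptotic convergence rates do not detect $S$, but it can dominate the cost of tracking. Our upper bounds come from a schedule that we call a *wave*, which takes over the role of the cycle.

**Summary of Contributions:** Under the assumptions above, and with $\eta$ defined in (3):

- We show that reducing the error by a factor $\theta\le1/2$ costs $W\ln(1/\theta)+S$, up to a factor $O(1/\eta)$ (Theorem 1).
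- We determine the cost of tracking up to the same factor, for every drift and tolerance (Theorem 2).
- We show that repeating one fixed wave matches every schedule at all times, up to a factor $O(1/\eta)$ in cost and six in error (Theorem 3).
- We show that no deterministic first-order method has a smaller computation cost than optimally scheduled and tuned gradient descent, if blocks have high dimension and Hessians may change between queries (Theorem 4).
- We determine the number of operations up to logarithmic factors when each message on each link counts as one operation and the drift is at most the tolerance (Theorem 5).

**Related Work.** Later work has added momentum to cycle-based analyses [4] and allowed asynchronous sampling of the objective [5]. Budgets of iterations or consensus rounds are allocated over time in [6], [7]. Worst-case optimal rates for particular asynchronous methods appear in [8], and centralized tracking lower bounds in [9]. These results do not optimize over sequences of individual operations on a given network.

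Varga [10] compared orderings of full Gauss–Seidel sweeps, and [11] compares cyclic and random orders on a family of diagonally dominant matrices. Optimized sampling probabilities and greedy rules are studied in [12], [13]. That literature concerns convergence rates. Tracking with small drift instead depends on the cost of contracting by a constant factor in the maximum norm.

The closest lower bounds that we know for arbitrary sequences of operations concern moving mass from a point source on lattices, combs and trees [14], [15]. We borrow from them the view of an operation as a toppling of mass, and the idea of charging squared step sizes to a potential. Our potential comes from Picone's classical inequality and applies to every network. Program (2) is a proportional fairness program in the sense of [16].

Section II states the problem and Section III the schedule. Section IV treats a single objective, and Section V treats tracking. Section VI gives an example, and Section VII concludes.

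## II. Problem Formulation

There are $N\ge2$ agents, and agent $i$ owns the block $u_i\in\mathbb R^{n_i}$ of $u\in\mathbb R^n$. Let $\|u\|_{2,\infty}=\max_i\|u_i\|_2$. Inequalities and squares of vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_i$ is the $i$th unit vector. The symbol $\lesssim$ hides only absolute constants.

**Problem 1.** For $t=0,1,\dots$, minimize $f(u,t)$ subject to $u\in U$.

**Assumption 1.** $U=U_1\times\dots\times U_N$, where each $U_i$ is nonempty, closed and convex.

Fix numbers $0<h_i\le L_i$ and a symmetric nonnegative matrix $A=(a_{ij})$ with zero diagonal. Put $M=\operatorname{diag}(h)-A$. Agents $i$ and $j$ are *neighbors* if $a_{ij}>0$.

**Assumption 2.** $M$ is positive definite and $\beta:=M\mathbf 1\ge0$. Each $f(\cdot,t)$ is twice continuously differentiable, and its Hessian blocks satisfy, everywhere,
$$h_iI\preceq H_{ii}\preceq L_iI,\qquad \|H_{ij}\|_2\le a_{ij}\quad(i\ne j).$$

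This is the dominance condition of [1] with block bounds that do not depend on $(u,t)$, except that some rows may have zero margin. It makes $f(\cdot,t)$ strongly convex, so there is a unique minimizer $\hat u^t$ over $U$. We use the standard fact that $M^{-1}\ge0$ entrywise.

**Assumption 3.** All agents start from a common point $\hat u^{-1}\in U$, and $\|\hat u^t-\hat u^{t-1}\|_{2,\infty}\le\sigma_t$ for $t\ge0$.

The Euclidean drift bound in [1] implies this one, and the analysis there uses only the weaker form. Our lower bounds concern the weaker form. An *instance* is a choice of $f$, $U$ and $\hat u^{-1}$ satisfying Assumptions 1–3, which hold throughout.

## III. Asynchronous Update Law

### A. Executions and Their Costs

Agent $i$ stores a local copy $u^i$ of $u$ and has two operations.

- A *computation* costs $c_i>0$ and sets $u^i_i\leftarrow\Pi_{U_i}[u_i^i-\gamma_i\nabla_{u_i}f(u^i,t)]$, where $0<\gamma_i\le2/(h_i+L_i)$ is fixed.
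- A *transmission* costs $d_i\ge0$ and sends $u^i_i$ to any or all other agents. Each message overwrites the receiver's copy when it arrives, after an arbitrary finite delay. Messages on a link arrive in order.

An *execution* is a sequence of operations, arrivals and objective switches, with finitely many events per objective. Let $K(t)$ be its total cost through objective $t$, with $K(-1)=0$. Let $E(t)$ be the supremum, over instances, of $\max_i\|u^i-\hat u^t\|_{2,\infty}$ at the end of objective $t$.

**Problem 2.** Determine the following infima over executions:

- $C(\theta)$, the least $K(0)$ such that $E(0)\le\theta$ when $\sigma_0=1$;
- $J(\sigma,\rho)$, the least $\limsup_t K(t)/t$ such that $E(t)\le\rho$ for all $t$ when $\sigma_t\equiv\sigma$.

### B. Network Constants

Call agent $i$ *transmission-limited* if $d_ih_i>c_i/\gamma_i$, and in that case put $(\bar c_i,\bar\gamma_i)=(d_i,1/h_i)$. Otherwise call it *computation-limited*, and put $(\bar c_i,\bar\gamma_i)=(c_i,\gamma_i)$. Define
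$$\nu_i^2=\frac{\bar c_i}{\bar\gamma_i}=\max\Big\{\frac{c_i}{\gamma_i},d_ih_i\Big\},\quad x=M^{-1}\nu,\quad w_i=\nu_ix_i,\quad W=\sum_iw_i=\nu^TM^{-1}\nu, \tag{1}$$
with $\nu>0$. Note that $x_i\ge\nu_i/h_i$. Next define
$$S=\min\Big\{\sum_iw_i\ln\frac{\nu_i}{x_ir_i}\ :\ r>0,\ M^{-1}r\le\mathbf 1\Big\}. \tag{2}$$
The feasible set is bounded and the objective diverges as any $r_i\to0$, so a minimizer $r$ exists. Put
$$p=M^{-1}r,\qquad \varepsilon_i=x_ir_i/\nu_i,\qquad F(\theta)=W\ln\frac1\theta+S=\sum_iw_i\ln\frac1{\theta\varepsilon_i}.$$
Finally, let
$$\alpha=\max_i\bar\gamma_ih_i,\qquad\lambda=\max_i\frac{\bar c_i}{w_i},\qquad\eta=1-\frac{\alpha+\lambda}2. \tag{3}$$
Then $\lambda\le\alpha\le1$, and $\eta>0$ if every agent has a neighbor.

**Remark 1.** If all agents are computation-limited and $\gamma_ih_i\le1/2$, then $\eta\ge1/2$. Damping is not essential. If $\nu_i/h_i$ is the same for all $i$ and $\sum_ja_{ij}\ge h_i/2$, then the row of $Mx=\nu$ at the smallest entry of $x$ gives $x_i\ge2\nu_i/h_i$ for all $i$. Hence $\lambda\le1/2$ and $\eta\ge1/4$.

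For $y>0$, define
$$\Phi(y)=\sum_ix_i^2\,\frac{(My)_i}{y_i}.$$
Also let $B=1+\ln(\|\nu\|_1/\min_i\nu_i)$ and $\bar x=W/\|\nu\|_1$.

**Lemma 1.** For any positive vector $\nu$:

1. $\Phi(y)\le W$ for all $y>0$.
2. $\sum_iw_i\varepsilon_i\le W$ and $S\ge0$.
3. The vector $\tilde r_i=\nu_i/(B\max\{x_i,\bar x\})$ is feasible in (2), and $S\le W(1+\ln B)$.

*Proof:* The first claim is Picone's inequality:
$$\Phi(y)=\sum_ih_ix_i^2-\sum_{i<j}a_{ij}\Big(x_i^2\frac{y_j}{y_i}+x_j^2\frac{y_i}{y_j}\Big)\le x^TMx=W.$$
Since $0<p\le\mathbf 1$, we have $\sum_iw_i\varepsilon_i=\sum_ix_i^2r_i\le\Phi(p)\le W$. Jensen's inequality then gives $S\ge0$.

Let $\psi(0)=0$ and $\psi'(s)=1/\max\{s,\bar x\}$. By concavity,
$$(M\psi(x))_i=\beta_i\psi(x_i)+\sum_ja_{ij}\big(\psi(x_i)-\psi(x_j)\big)\ge\psi'(x_i)\nu_i=B\tilde r_i.$$
Since $x_i\le W/\min_j\nu_j$, we have $\psi(x_i)\le B$, so $M^{-1}\tilde r\le\mathbf 1$. The value of (2) at $\tilde r$ is at most $W\ln B+\sum_iw_i\bar x/x_i=W(\ln B+1)$. ∎

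### C. Formal Algorithm Statement

A *turn* of agent $i$ consists of $k_i$ computations with its neighbors' latest values, followed by a transmission to all agents. If $d=0$, take $k_i=1$ and $\chi=1$. Otherwise take $k_i=\lceil1/(\gamma_ih_i)\rceil$ and $\chi=5$. Put
$$\gamma_i'=\frac{1-(1-\gamma_ih_i)^{k_i}}{h_i}.$$
A turn costs at most $\chi\gamma_i'\nu_i^2$. This is an equality when $d=0$. Otherwise it follows from $k_ic_i+d_i\le3\nu_i^2/h_i$ and $\gamma'_ih_i\ge1-\exp(-1)$.

> **Algorithm 1: Wave with target $\theta$**
>
> 1. Set $s_i=1/x_i$ for all $i$.
> 2. While $\max_is_i>0$:
>    - choose $i$ with the largest $s_i$, breaking ties by index;
>    - let agent $i$ take a turn;
>    - set $s_i\leftarrow s_i-\gamma_i'(\nu_is_i+\theta r_i)/x_i$.

The successive values of each $s_j$ are known in advance. Agent $i$ therefore knows how many messages from each neighbor precede each of its turns, and it waits for them, as in a local synchronizer [17]. No neighbor can run ahead, since it waits in the same way. A wave thus needs no clock or delay bound. It ends when its last message arrives.

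## IV. Convergence Results

**Theorem 1 (Cost of Contraction).** For $0<\theta\le1/2$,
$$\max\{\eta F(\theta)-5W,\ W/30\}\ \le\ C(\theta)\ \le\ \chi\,(F(\theta)+2W).$$
In particular, $\eta F(\theta)\lesssim C(\theta)\lesssim F(\theta)$.

When $d=0$, this gives $(1-\alpha)F(\theta)-5W\le C(\theta)\le F(\theta)+2W$. For small stepsizes, it identifies the leading constants of both terms of $F$. The theorem follows from Propositions 1–3.

**Proposition 1.** Let $0<\theta\le1/2$, and suppose all agents hold the same vector, with error at most $D$. After a wave with target $\theta$, they again hold the same vector, with error at most $\theta D$. The wave costs at most $\chi(F(\theta)+2W)$.

*Proof:* Suppose $e\in\mathbb R^N$ bounds the block errors used by agent $i$. The minimizer is a fixed point of the projected update, and projection is nonexpansive. Integrating the Hessian along a segment and using $\|I-\gamma_iH_{ii}\|_2\le1-\gamma_ih_i$ shows that one computation gives error at most $(1-\gamma_ih_i)e_i+\gamma_i(Ae)_i$. A turn therefore gives error at most
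$$e_i-\gamma_i'(Me)_i. \tag{4}$$

We claim that block $j$ always has error at most $D(s_jx_j+\theta p_j)$. This holds initially. When $i$ is chosen, $s_i$ is maximal, so $e=D(s_ix+\theta p)$ bounds all blocks. Since $Me=D(s_i\nu+\theta r)$, (4) proves the claim for the new $s_i$. At termination every $s_j\le0$, so the error is at most $\theta D$.

Each turn of agent $i$ multiplies $s_ix_i+\theta\varepsilon_i$ by $1-\gamma'_i\nu_i/x_i\in[0,1)$. This quantity starts at $1+\theta\varepsilon_i$, and the agent stops once it is at most $\theta\varepsilon_i$. The number of its turns is therefore at most
$$1+\frac{x_i}{\gamma_i'\nu_i}\ln\Big(1+\frac1{\theta\varepsilon_i}\Big).$$
Multiply by $\chi\gamma_i'\nu_i^2$ and sum. Using $\gamma_i'\nu_i^2\le w_i$ and Lemma 1, the cost is at most
$$\chi\Big(W+F(\theta)+\sum_iw_i\ln(1+\theta\varepsilon_i)\Big)\le\chi(F(\theta)+2W).\qquad∎$$

For the lower bound, we reduce executions to matrix products. Let $T_i=I-\bar\gamma_i\mathbf 1_i\mathbf 1_i^TM$. For a word $\omega=i_1\cdots i_k$, put
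$$P_\omega=T_{i_k}\cdots T_{i_1},\qquad q(\omega)=\|P_\omega\mathbf 1\|_\infty,\qquad|\omega|=\bar c_{i_1}+\dots+\bar c_{i_k}.$$
Each $T_i$ is nonnegative and satisfies $MT_i=T_i^TM$. It therefore preserves the cone $\{e:Me\ge0\}$, on which $T_ie\le e$. This cone contains $\mathbf 1$.

**Proposition 2.** Given an execution, let $\omega_t$ list, in order, the computations of computation-limited agents and the transmissions of transmission-limited agents during objective $t$. Define
$$e(t)=P_{\omega_t}\big(e(t-1)+\sigma_t\mathbf 1\big),\qquad e(-1)=0. \tag{5}$$
Then $|\omega_t|\le K(t)-K(t-1)$, and for $s\le t$,
$$E(t)\ge\|e(t)\|_\infty\ge(\sigma_s+\dots+\sigma_t)\,q(\omega_s\cdots\omega_t). \tag{6}$$

*Proof:* The cost bound is immediate. Take scalar blocks, $U=\mathbb R^N$, initial point $0$, and
$$f(u,t)=\tfrac12(u-\hat u^t)^TM(u-\hat u^t),\qquad\hat u^t=-(\sigma_0+\dots+\sigma_t)\mathbf 1.$$
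Larger blocks are handled by adding uncoupled coordinates.

Update $e$ event by event according to (5), and let $\hat u$ be the current minimizer. Put
$$\bar u=\hat u+e,\qquad b_i=\frac{\beta_i\hat u_i+(A\bar u)_i}{h_i}.$$
Since $Me\ge0$, both $\bar u$ and $b$ are nonincreasing in time. We claim that:

- every value of block $i$ that is in transit or held by another agent is at least $\bar u_i$;
- $u_i^i\ge\bar u_i$ if $i$ is computation-limited, and $u_i^i\ge b_i$ otherwise.

Both statements hold initially. A computation produces a value of at least $(1-\gamma_ih_i)u^i_i+\gamma_ih_ib_i$. For a computation-limited agent this is at least the new $\bar u_i$, and for any other agent it is at least $b_i$. A transmission by a transmission-limited agent sets $\bar u_i=b_i$. Every event therefore preserves the claim. Since $N\ge2$, the first inequality in (6) follows.

For the second, expand $e(t)=\sum_{l\le t}\sigma_lP_{\omega_l\cdots\omega_t}\mathbf 1$. For $l\ge s$, we have $P_{\omega_l\cdots\omega_t}\mathbf 1\ge P_{\omega_s\cdots\omega_t}\mathbf 1$. ∎

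Only one instance was used, so the lower bounds also cover schedules that react to the iterates.

The next lemma shows that large relative steps increase $\Phi$. Since $\Phi\le W$, this limits how large the steps of any schedule can be.

**Lemma 2.** Let $y>0$ and $y'=y-\Delta\mathbf 1_i>0$ with $\Delta\ge0$. Suppose $(My)_i\ge\Delta/\bar\gamma_i-\xi_i$ with $\xi_i\ge0$. Then $\ell:=\Delta/\sqrt{y_iy_i'}$ satisfies $\ell\ge\ln(y_i/y_i')$, and
$$\Phi(y')-\Phi(y)\ge\frac{2(2-\alpha)(w_i\ell)^2}{\bar c_i(\ell+2)}-2w_i\ell-2\xi_ix_i^2\Big(\frac1{y_i'}-\frac1{y_i}\Big). \tag{7}$$

*Proof:* Put $m=\sqrt{y_iy_i'}$ and $k=\sqrt{y_i/y_i'}\ge1$. Then $\ell=k-1/k\ge2\ln k$. By symmetry of $A$,
$$\Phi(y')-\Phi(y)=\Delta\Big[\sum_ja_{ij}\frac{x_j^2}{y_j}-\frac{x_i^2(Ay)_i}{m^2}\Big].$$
Use $x_j^2/y_j\ge2x_jx_i/m-y_jx_i^2/m^2$ and $(Ax)_i=h_ix_i-\nu_i$ to obtain
$$\Phi(y')-\Phi(y)\ge\frac{2\Delta x_i^2}{m^2}\big(h_im-(Ay)_i\big)-2w_i\ell.$$
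Since $k\le\ell+1$, we have $y_i-m=\Delta k/(k+1)\le\Delta(\ell+1)/(\ell+2)$. Therefore
$$h_im-(Ay)_i=(My)_i-h_i(y_i-m)\ge\frac\Delta{\bar\gamma_i}\Big(1-\alpha\frac{\ell+1}{\ell+2}\Big)-\xi_i\ge\frac{\Delta(2-\alpha)}{\bar\gamma_i(\ell+2)}-\xi_i.$$
Substituting, and using $x_i^2/\bar\gamma_i=w_i^2/\bar c_i$ and $\Delta/m^2=1/y_i'-1/y_i$, gives (7). ∎

**Proposition 3.** If $0<\theta\le1/2$ and $q(\omega)\le\theta$, then $|\omega|\ge W/30$ and $|\omega|\ge\eta F(\theta)-5W$. Consequently,
$$\eta\,(F(\theta)+W)\le181\,|\omega|. \tag{8}$$

*Proof:* We apply Lemma 2 along two trajectories. On each, $\Lambda$ denotes the sum of $w_i\ell$ over all steps.

*Step 1: the forward trajectory.* Apply $\omega$ to $e=\mathbf 1$ and put $y=e+\mathbf 1$. Lemma 2 applies with $\xi=0$ and $\ell\le1$. Each entry of $y$ falls from $2$ to at most $3/2$, so $\Lambda\ge W\ln(4/3)$. Initially $\Phi\ge0$, and finally $\Phi\le W$. Summing (7) and applying Cauchy–Schwarz gives
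$$|\omega|\ge\frac23\cdot\frac{\Lambda^2}{W+2\Lambda}\ge\frac W{30}.$$

*Step 2: the reversed trajectory.* The optimality conditions for (2) give a multiplier $\pi\ge0$ such that
$$g:=M^{-1}\pi,\qquad g_i=\frac{w_i}{r_i}=\frac{x_i^2}{\varepsilon_i},\qquad\mathbf 1^T\pi=\pi^Tp=W.$$
The column sums of $P_\omega^T$ are at most $\theta$. We may thus define nonnegative vectors
$$\mu^0=\theta^{-1}(I-P_\omega^T)^{-1}\pi,\qquad\mu^{\rm end}=P_\omega^T\mu^0.$$
They satisfy $\mu^0-\mu^{\rm end}=\pi/\theta$. Moreover, $\mathbf 1^T\mu^{\rm end}\le\theta\,\mathbf 1^T\mu^0=W+\theta\,\mathbf 1^T\mu^{\rm end}$, so $\mathbf 1^T\mu^{\rm end}\le2W$.

Read $\omega$ backward, starting from $\mu^0$. The letter $i$ replaces $\mu$ by
$$T_i^T\mu=\mu-\Delta M\mathbf 1_i,\qquad\Delta=\bar\gamma_i\mu_i\ge0.$$
At each moment, let $v_i$ be the sum of the sizes $\Delta$ of all *remaining* steps at $i$. Then $Mv=\mu-\mu^{\rm end}$. Thus $v$ falls from $g/\theta$ to $0$, and $y:=v+x^2$ falls from $y^0=g/\theta+x^2$ to $x^2$. It follows that
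$$\Lambda\ge\sum_iw_i\ln\frac{y_i^0}{x_i^2}=\sum_iw_i\ln\Big(1+\frac1{\theta\varepsilon_i}\Big)\ge F(\theta). \tag{9}$$

*Step 3: the defect.* Let $\xi=\mu^{\rm end}+(Mx^2)_-$, where the subscript denotes the negative part. Then $My\ge\mu-\xi$ throughout, so Lemma 2 applies at every step.

From $x_j^2\ge2x_ix_j-x_i^2$ we get $(Mx^2)_i\le2w_i$. Also $\mathbf 1^TMx^2=\beta^Tx^2\ge0$. The negative part of $Mx^2$ therefore has sum at most $2W$, and $\mathbf 1^T\xi\le4W$.

*Step 4: summation.* Put $Z=\sum_i\xi_ix_i^2/y_i^0\ge0$. Initially $\Phi\ge-Z$, and finally $\Phi\le W$. The last terms of (7) telescope to $-2\,\mathbf 1^T\xi+2Z$. Since $\bar c_i(\ell+2)\le\lambda w_i\ell+2\bar c_i$, Cauchy–Schwarz gives
$$\frac{2(2-\alpha)\Lambda^2}{\lambda\Lambda+2|\omega|}\le2\Lambda+W+2\,\mathbf 1^T\xi-Z\le2\Lambda+9W.$$
Hence
$$\lambda\Lambda+2|\omega|\ge\frac{(2-\alpha)\Lambda^2}{\Lambda+9W/2}\ge(2-\alpha)\Lambda-9W.$$
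By (9), $|\omega|\ge\eta F(\theta)-5W$. Combining this with $W\le30|\omega|$ gives (8). ∎

*Proof of Theorem 1:* Proposition 1 gives the upper bound. Proposition 2 with $s=t=0$, followed by Proposition 3, gives the lower bound. The last assertion follows from (8) and $F(\theta)\ge W\ln2$. ∎

## V. Schedule Optimization

### A. Optimizing for a Constant Tolerance

**Theorem 2 (Cost of Tracking).** For $\sigma,\rho>0$, let
$$\Psi=W\ln(1+\sigma/\rho)+S\min\{1,\sigma/\rho\}.$$
Then
$$\eta\,\Psi\ \lesssim\ J(\sigma,\rho)\ \lesssim\ \Psi.$$
If $\sigma\le\rho$, then, whatever the value of $\eta$,
$$W\sigma/\rho\ \lesssim\ J(\sigma,\rho)\ \lesssim\ (1+\ln B)\,W\sigma/\rho.$$

*Proof:* Let $m=\lceil2\rho/\sigma\rceil$ and $\theta=\rho/(m\sigma)\le1/2$. By (6), any $m$ consecutive objectives form a word with $q\le\theta$. Proposition 3 gives
$$J\ge\frac1m\max\Big\{\frac{\eta(F(\theta)+W)}{181},\ \frac W{30}\Big\}.$$
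If $\sigma\ge2\rho$, then $m=1$ and $F(\theta)+W\ge\Psi$. Otherwise $m\le4\rho/\sigma$, while $\Psi\le(W+S)\sigma/\rho$. This proves both lower bounds.

If $\sigma\ge\rho$, run one wave with target $\rho/(\rho+\sigma)$ for each objective. This holds the error at $\rho$ or less, at a cost $\lesssim\Psi$ per objective.

If $\sigma<\rho$, run a wave with target $1/4$ once every $\lceil\rho/(2\sigma)\rceil$ objectives. By induction, the error is at most $\rho/2$ after a wave, at most $\rho$ at the end of each idle objective, and at most $2\rho$ when the next wave starts. The average cost is $\lesssim(W+S)\sigma/\rho\lesssim\Psi$. Lemma 1 gives the last upper bound. ∎

**Remark 2.** Take $c_i=1$, $d=0$ and a common stepsize $\gamma$, so that $B=1+\ln N$. If $\min_i\beta_i>0$, a cycle-based bound as in [1] charges about $N/(\gamma\min_i\beta_i)$ computations per unit of logarithmic accuracy, which prices every agent at the worst dominance margin. Theorem 2 replaces this with $W=\gamma^{-1}\mathbf 1^TM^{-1}\mathbf 1$, which is never larger.

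### B. Optimizing for Time-Varying Drift and Budgets

Problem 2 of [1] allocates cycles so as to minimize total error under a budget. We now show that little is lost by this kind of scalar formulation, provided that its unit is a wave.

Let $\theta_*=\exp(-1-S/W)$. If $\kappa(t)$ waves with target $\theta_*$ are run during objective $t$, Proposition 1 bounds the error by
$$D(t)=\theta_*^{\kappa(t)}\big(D(t-1)+\sigma_t\big),\qquad D(-1)=0. \tag{10}$$

**Theorem 3 (One Wave Suffices).** Suppose $\eta>0$. For every execution there are integers $\kappa(t)\ge0$ such that, for all $t$ and all drift sequences, $D(t)\le6E(t)$ and the waves through objective $t$ cost $\lesssim K(t)/\eta$.

*Proof:* Put $k_0=\eta(W+S)/362$ and
$$\kappa(t)=\lfloor K(t)/k_0\rfloor-\lfloor K(t-1)/k_0\rfloor.$$
Each wave costs at most $15(W+S)$, which proves the cost bound.

Fix $t$. For $s\le t$, let $j(s)=\kappa(s)+\dots+\kappa(t)$ and $q_s=q(\omega_s\cdots\omega_t)$. This word costs less than $(j(s)+1)k_0$. If $q_s\le1/2$, then (8) shows that $q_s>0$ and
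$$W\ln(1/q_s)+S+W\le\tfrac12(j(s)+1)(W+S),$$
so $q_s\ge\theta_*^{j(s)/2}$. In every case, therefore, $q_s\ge\frac12\theta_*^{j(s)/2}$.

For each value $j$ that occurs, apply (6) at the earliest $s$ with $j(s)=j$. This gives $\sum_{s:j(s)=j}\sigma_s\le2\theta_*^{-j/2}E(t)$. Hence
$$D(t)=\sum_{s\le t}\sigma_s\theta_*^{j(s)}\le2E(t)\sum_{j\ge0}\theta_*^{j/2}\le6E(t).\qquad∎$$

Thus minimizing $\sum_tD(t)$ or $\max_tD(t)$ in (10), with the budget enlarged by a factor $O(1/\eta)$, comes within a factor six of the best execution.

### C. Other First-Order Methods

Consider a deterministic method that may be centralized and have unlimited memory. It adaptively chooses pairs $(i,u)$, pays $c_i$, and receives $\nabla_{u_i}f(u,t)$. It outputs an estimate of $\hat u^t$ at the end of each $t$.

Between queries, we allow the objective to be replaced by another that satisfies Assumption 2 and has the same minimizer. These are switches with zero drift, and they affect none of our upper bounds.

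**Theorem 4 (Optimality of the Update Law).** Let $d=0$ and $\gamma_i=2/(h_i+L_i)$, and allow the replacements just described. Suppose a deterministic method makes at most $Q$ queries through time $T$, and every $n_i\ge2Q+T+2$. Then there is an instance on which its error at each $t\le T$ is at least $\|e(t)\|_\infty$. Here $e(t)$ is given by (5), with $\omega_t$ listing the blocks it queries at time $t$.

*Proof:* See Appendix A. ∎

By (4), the gradient law with the same words has the same cost and error at most $\|e(t)\|_\infty$ on every instance. The theorem does not cover repeated queries to an unchanging objective, where momentum can help.

### D. Counting Messages on Each Link

Now let each computation, and each message from one agent to one neighbor, count as one operation. An agent's error is measured on its own block and its neighbors' blocks. Let $J_{\rm link}$ be the resulting version of $J$, and let $\mathcal E$ be the set of neighboring pairs.

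**Theorem 5 (Link-Level Cost).** Define $W$ and $B$ from $\nu_i=\gamma_i^{-1/2}+\sum_ja_{ij}^{1/2}$. For $0<\sigma\le\rho$,
$$\Big(|\mathcal E|+\frac W{\ln^2W}\Big)\frac\sigma\rho\ \lesssim\ J_{\rm link}(\sigma,\rho)\ \le\ 4\big(|\mathcal E|+BW\big)\frac\sigma\rho.$$

*Proof:* See Appendix B. ∎

## VI. Example

This example shows that $S$ cannot be omitted and that its bound in Lemma 1 has the right order.

Take a complete binary tree with $m\ge2$ levels, leaves at level $1$, and $N=2^m-1$. Edges between levels $k$ and $k-1$ have weight $2^{1-k}$. Set $\beta_i=2$ at the leaves and $\beta_i=0$ elsewhere. Take $L_i=h_i$, $c_i=\gamma_i=1/5$ and $d=0$. Then $\nu=\mathbf 1$ and $\eta\ge1/2$.

By symmetry, $x$ has a common value $x_{(k)}$ on level $k$. Put $x_{(0)}=0$. Summing $Mx=\mathbf 1$ over levels $k,\dots,m$ gives
$$2^{m-2k+2}\big(x_{(k)}-x_{(k-1)}\big)=2^{m-k+1}-1.$$
Hence $2^{k-2}\le x_{(k)}\le2^k$ and $m2^{m-2}\le W\le m2^m$.

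Let $g=WM^{-1}\mathbf 1_{\rm root}$. The same summation gives $g_{(k)}\ge W2^{2k-m-2}\ge mx_{(k)}^2/16$. Since $g^Tr=Wp_{\rm root}\le W$, Jensen's inequality gives
$$S=\sum_iw_i\ln\frac{g_i}{x_i^2}-\sum_iw_i\ln\frac{g_ir_i}{w_i}\ge W\ln\frac m{16}.$$
Lemma 1 and Theorem 1 now show that halving the error takes
$$\Theta(N\log N\log\log N)$$
computations.

For comparison, the root has $\gamma_ih_i=O(1/N)$ and must compute $\Omega(N)$ times. Any schedule in which all agents compute equally often therefore needs $\Omega(N^2)$ computations.

## VII. Conclusions

For a fixed comparison matrix and block-maximum drift, the cost of totally asynchronous tracking is determined by $W$ and $S$ up to a factor $O(1/\eta)$, and waves attain it within that factor. It remains open to find a constant-factor formula when $\eta$ is small, and to close the logarithmic gap for individually counted messages. Euclidean drift and noisy gradients would require different lower bounds.

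## Appendix

### A. Proof of Theorem 4

We use a resisting oracle [18]. A related single-block argument appears in [19].

Take $U=\mathbb R^n$ and initial point $0$. The adversary maintains a vector $z$, initially zero, and updates $e$ event by event according to (5).

On a query $(i,u)$, let $e_i'=(T_ie)_i\in[0,e_i]$. Choose a unit vector $v\in\mathbb R^{n_i}$ orthogonal to all vectors chosen earlier in that block, and to block $i$ of every query and output so far, including $u$. Set
$$z_i'=z_i+\sqrt{e_i^2-e_i'^2}\;v,$$
and answer $(u_i-z_i')/\gamma_i$.

After time $T$, choose one more unit vector $\xi_i$ in each block, with the same orthogonality. The dimensions allow all these choices. Define the earlier values of $\xi_i$ backward across each query to block $i$ by
$$e_i\xi_i=\sqrt{e_i^2-e_i'^2}\;v+e_i'\xi_i',$$
with $\xi_i=\xi_i'$ if $e_i=0$. At every moment, $\xi_j$ is a unit vector orthogonal to $z_j$ and to block $j$ of all queries and outputs so far.

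Declare the minimizer to be $\hat u_j=z_j+e_j\xi_j$. Queries leave it unchanged, and switch $t$ moves each block by exactly $\sigma_t$. Each query or output is at distance at least $e_j$ from the current minimizer in block $j$. This gives the claimed error.

It remains to realize each answer by an admissible objective. For a query $(i,u)$, put $y=u-\hat u$. Since $\|y_j\|_2\ge e_j$, there are matrices $R_j$ of norm at most one with $R_jy_j=e_j\xi_i'$. We may take $R_i$ symmetric by using a scaled reflection. Set
$$H_{ii}=\gamma_i^{-1}I+(\gamma_i^{-1}-h_i)R_i,\qquad H_{ij}=H_{ji}^T=a_{ij}R_j,\qquad H_{jj}=h_jI\quad(j\ne i),$$
and let all other blocks vanish. Since $2/\gamma_i-h_i=L_i$, the quadratic with Hessian $H$ and minimizer $\hat u$ satisfies Assumption 2. Finally,
$$(Hy)_i=\frac{y_i+e_i'\xi_i'}{\gamma_i}=\frac{u_i-z_i'}{\gamma_i},$$
which is the answer given. ∎

### B. Proof of Theorem 5

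We use a variable $e_i$ for agent $i$'s own block, and a variable $z_{ij}$ for its copy of each neighbor $j$. Put $\zeta_i=h_ie_i-\sum_ja_{ij}z_{ij}$. The variables start at zero and change as follows:

- a switch adds $\sigma$ to all of them;
- a computation sets $e_i\leftarrow e_i-\gamma_i\zeta_i$;
- a message from $j$ to $i$ sets $z_{ij}\leftarrow e_j$.

The two operations are nonnegative linear maps. All three events preserve $\zeta\ge0$ and $z_{ij}\ge e_j$, so operations never increase a variable. Moreover,
$$(Me)_i=\zeta_i+\sum_ja_{ij}(z_{ij}-e_j)\ge0. \tag{11}$$

*Upper bound.* If each message arrives before the next operation, these variables bound the true errors, as in the proof of Proposition 1. Let $\tau_i=\rho\tilde r_i/(2\nu_i)$. After each switch, apply the following rules until neither applies:

- agent $i$ computes if $\zeta_i>\tau_i\gamma_i^{-1/2}$;
- agent $j$ sends to $i$ if $z_{ij}-e_j>\min\{\tau_ia_{ij}^{-1/2},\rho/2\}$.

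On stopping, (11) gives $Me\le\rho\tilde r/2$. Hence $e_i\le\rho/2$ and $z_{ij}\le\rho$.

A computation lowers $e_i$ by more than $\tau_i\gamma_i^{1/2}$, and a message lowers $z_{ij}$ by more than its threshold. Each variable is nonnegative and rises by only $\sigma$ per objective. The average number of operations is thus at most
$$\sigma\sum_i\frac{\nu_i}{\tau_i}+4|\mathcal E|\frac\sigma\rho\le4(BW+|\mathcal E|)\frac\sigma\rho.$$

*Lower bound.* Given an execution, treat each message as an instantaneous *exchange*, which sets $z_{ij}=e_j$ and $z_{ji}=e_i$ when the message is sent. On the instance of Proposition 2, the same induction shows that the true errors are at least these variables.

Consider $\lceil2\rho/\sigma\rceil\le3\rho/\sigma$ consecutive objectives, containing $k$ operations. As in (6), these operations map the all-ones state to a state whose entries are at most $1/2$. Thus agent $i$ computes $k_i\ge1$ times, and each edge has $k_{ij}\ge1$ exchanges. In particular $k\ge|\mathcal E|$, and it remains to prove $k\gtrsim W/\ln^2W$.

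Write
$$\mathcal Q(v)=v^TMv=\sum_i\beta_iv_i^2+\sum_{\{i,j\}\in\mathcal E}a_{ij}(v_i-v_j)^2.$$
For a set $I$ of agents, let $\varphi$ minimize $\mathcal Q$ subject to $\varphi=1$ on $I$, and call the minimum $\operatorname{cap}(I)$. Truncation and optimality give $0\le\varphi\le\mathbf 1$ and $M\varphi\ge0$. Run the $k$ operations from $e=\varphi$ and $z_{ij}=\varphi_j$. Each $e_i$ with $i\in I$ falls by at least $1/2$.

The exchanges on an edge $\{i,j\}$ divide the run into $k_{ij}+1$ intervals. Let $\Delta_i$ and $\Delta_j$ denote the decreases of $e_i$ and $e_j$ in one such interval. By (11), a computation of size $\Delta=\gamma_i\zeta_i$ lowers $\mathcal Q(e)$ by at least
$$\Delta^2/\gamma_i+2\Delta\sum_ja_{ij}(z_{ij}-e_j).$$
Here $z_{ij}-e_j$ is the decrease of $e_j$ since the current interval began. Summing gives
$$\sum_{\rm computations}\frac{\Delta^2}{\gamma_i}+2\sum_{\mathcal E}a_{ij}\sum_{\rm intervals}\Delta_i\Delta_j\le\operatorname{cap}(I). \tag{12}$$

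If $e'$ occurs later than $e$, then $(e-e')^TMe'\ge0$, so $\mathcal Q(e-e')\le\mathcal Q(e)-\mathcal Q(e')$. The values of $\mathcal Q$ on the decreases over disjoint time intervals therefore sum to at most $\operatorname{cap}(I)$.

We now use the Rademacher–Menshov dyadic decomposition. There are $b=1+\lceil\log_2k\rceil$ dyadic scales, and each interval is a disjoint union of at most $2b$ dyadic intervals. Cauchy–Schwarz gives
$$\sum_{\mathcal E}a_{ij}\sum_{\rm intervals}(\Delta_i-\Delta_j)^2\le2b^2\operatorname{cap}(I).$$
Add this to (12), which turns the edge terms into $\Delta_i^2+\Delta_j^2$. Applying Cauchy–Schwarz to the decreases of each $i\in I$ yields
$$\sum_{i\in I}m_i\le12b^2\operatorname{cap}(I),\qquad m_i:=\frac1{\gamma_ik_i}+\sum_j\frac{a_{ij}}{k_{ij}+1}, \tag{13}$$
where $j$ ranges over neighbors of $i$.

We finish with Maz'ya's truncation argument [20]. For $l\in\mathbb Z$, let
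$$I_l=\{i:x_i>2^l\},\qquad x^{(l)}=\min\{(x-2^{l-1})_+,\,2^{l-1}\}.$$
These vectors are nonnegative, are ordered in the same way as $x$, and sum to $x$. Hence
$$\sum_l4^{l-1}\operatorname{cap}(I_l)\le\sum_l\mathcal Q(x^{(l)})\le\mathcal Q(x)=W.$$
By (13),
$$\sum_im_ix_i^2\le\sum_l4^{l+1}\sum_{i\in I_l}m_i\le192\,b^2W.$$
A final application of Cauchy–Schwarz gives
$$W^2=\Big(\sum_i\nu_ix_i\Big)^2\le\Big(\sum_im_ix_i^2\Big)\sum_i\Big(k_i+\sum_j(k_{ij}+1)\Big)\le768\,b^2Wk.$$
Note that $W\ge\sum_i1/(\gamma_ih_i)\ge2$. Either $k\ge W$ or $b\lesssim\ln W$, and in both cases $k\gtrsim W/\ln^2W$. ∎
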